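# Lower Bounds for Inferring a Minimal Concept within Diophantine Equations of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukouchi proposed that an inference machine whose target lies outside the hypothesis space should converge to a minimal concept containing the target. He proved that this is possible for classes with finite elasticity and M-finite thickness, such as those defined by length-bounded elementary formal systems with a bounded number of axioms.

In this paper we show that the conclusion fails for a standard hypothesis space with finite elasticity: the sets of integer solutions of k polynomial equations of degree at most d in n unknowns. There is a constant κ such that this class is not minimally inferable from positive data if d ≥ 4 and 1 ≤ k ≤ n − κ, or if d ≥ 2 and κ ≤ k ≤ n − κ. In these cases inference fails already on finite targets of bounded cardinality, and an oracle restores it if and only if the oracle is high. The class is minimally inferable if k ≥ n, if d = 1, or if d = 2 and k = 1. Thus for d ≥ 4 the number of equations needed for minimal inference is n, up to an additive constant.

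## 1. Introduction

In Gold's identification in the limit [4], a machine reads examples of a concept and must eventually settle on a description of it. The classes identifiable from positive data were characterized by Angluin [1], and Wright [18] showed that finite elasticity is sufficient. Both results suppose that the target belongs to the hypothesis space.

With the discovery of laws from experimental data in mind, Mukouchi [11] dropped this supposition and asked the machine for a minimal concept containing the target. He showed that finite elasticity together with M-finite thickness is sufficient for this task. In particular, the task is solvable for length-bounded elementary formal systems with at most k axioms, for every k.

Kobayashi and Yokomori [7] later characterized the inference of least upper approximations. Freydenberger and Reidenbach [3] studied the inference of minimal pattern languages, and Høgsgaard and Pabbaraju [6] gave upper and lower bounds for a statistical version of the problem.

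The work closest to ours is an example of Kapur, reported as Theorem 4.1 in [11]. It is a class of sets with at most two elements that is not minimally inferable, so finite elasticity alone is not sufficient. That class is defined by diagonalizing against all inference machines. It leaves open whether the same failure occurs in a hypothesis space that one would actually use to describe data.

In this paper we show that it does. Let EQ(n,d,k) be the class of subsets of ℤⁿ defined by k polynomial equations of degree at most d. For targets inside the class, inference from positive data is a matter of linear algebra; see Stephan and Ventsov [15] and de Brecht et al. [2] for the general connection with chain conditions. For arbitrary targets, we prove that there is a constant κ for which the following holds.

| Parameters | Is EQ(n,d,k) minimally inferable? |
|---|---|
| k ≥ n, or d = 1, or (d,k) = (2,1) | yes |
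| d ≥ 2 and κ ≤ k ≤ n − κ | no |
| d ≥ 4 and 1 ≤ k ≤ n − κ | no |
| d ≥ κ and 1 ≤ k ≤ n − 16 | no |

So in sufficiently many unknowns a best-fitting quadratic equation can be inferred, and a best-fitting quartic equation cannot. For quadratic systems, inference is possible with one equation and with n equations, but impossible with most numbers in between. In the negative cases, the coefficients needed to define a minimal concept of a finite sample cannot even be bounded with the help of the halting problem.

These lower bounds come from a statement about Diophantine equations. In the same ranges, it is Σ⁰₂-complete to decide whether k + 1 equations of degree at most d can be replaced by k such equations without changing the integer solutions.

We borrow from Kapur the idea of spoiling candidates for the least concept one after another, and we use the Diophantine representation of recursively enumerable sets. The additional difficulty is that the hypothesis space is fixed in advance. We must control every polynomial of degree at most d that fits the data, including those that involve the auxiliary unknowns of the representation.

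Section 2 fixes definitions and recalls known results. Section 3 derives the positive cases from classical number theory. Section 4 proves the lower bound for quadratic systems. Section 5 treats higher degrees and gives the main theorem.

## 2. Preliminaries

Throughout, n, d and k are positive integers. The universal set is U = ℤⁿ, and degree means total degree. We write Z(F₁,…,F_k) for the set of common integer zeros of F₁,…,F_k.

**Definition 2.1.** EQ(n,d,k) is the class of all sets Z(F₁,…,F_k), where the Fᵢ are integer polynomials in n unknowns of degree at most d. The zero polynomial is allowed.

An effective enumeration of the k-tuples makes this class an indexed family L₁, L₂, … of recursive sets. We reserve the word *concept* for its members. Allowing rational coefficients gives the same class.

**Definition 2.2** (Mukouchi [11]). A concept Lᵢ is a *minimal concept* of L ⊆ U if L ⊆ Lᵢ and no concept Lⱼ satisfies L ⊆ Lⱼ ⊊ Lᵢ.

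A *positive presentation* of L is an infinite sequence whose set of terms is L. An *inductive inference machine* (IIM) is an algorithm that reads such a sequence and outputs indices. It *minimally infers* the class if, on every positive presentation of every nonempty L that has a minimal concept, its outputs converge to an index of a minimal concept of L.

In our classes every set has a minimal concept, by Lemma 3.1 below. Hence minimal inferability coincides here with the reliable, refutable and strong variants of [11].

**Definition 2.3** (Wright [18], Motoki et al. [10]). A class has *finite elasticity* if there are no infinite sequences of points w₀, w₁, … and concepts K₁, K₂, … with w₀,…,wᵢ₋₁ ∈ Kᵢ and wᵢ ∉ Kᵢ for all i ≥ 1.

**Definition 2.4** (Sato and Moriyama; see [11]). A class satisfies the *MEF-condition* if every concept containing a nonempty finite set T contains a minimal concept of T. It satisfies the *MFF-condition* if every such T has only finitely many minimal concepts. It has *M-finite thickness* if it satisfies both.

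**Theorem 2.1** (Wright [18], Mukouchi [11]). An indexed family with finite elasticity is inferable in the limit from positive data. If it also has M-finite thickness, then it is minimally inferable.

For recursion theory we follow Soare [14]. We write W_e for the e-th recursively enumerable (r.e.) set and A′ for the Turing jump of A. The set {e : W_e is finite} is Σ⁰₂-complete. An oracle A is *high* if ∅″ ≤_T A′. By the limit lemma, a function is A′-recursive if and only if it is the pointwise limit of a uniformly A-recursive sequence of functions.

**Theorem 2.2** (Davis, Putnam, Robinson and Matiyasevich [8]; Sun [16]). There are constants δ, m and r such that, from an index of an r.e. set S ⊆ ℤ², one can compute integer polynomials as follows.

(a) A polynomial P of degree at most δ such that (a,c) ∈ S if and only if P(a,c,x) = 0 for some x ∈ ℤ¹¹.

(b) Polynomials p₁,…,p_r of degree at most 2 such that (a,c) ∈ S if and only if p₁(a,c,x) = … = p_r(a,c,x) = 0 for some x ∈ ℤᵐ.

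Sun's theorem represents any one r.e. set of natural numbers with 11 integer unknowns. To obtain (a), apply it to the set of codes of triples (e,a,c) such that (a,c) lies in the e-th r.e. subset of ℤ², and then fix e. A polynomial coding is obtained from the injections a ↦ 2a² − a and (i,j) ↦ (i+j)² + i. Part (b) follows by Skolem's device of introducing new unknowns for products.

**Theorem 2.3.**

(a) (Siegel [13]) It is decidable whether one quadratic equation has an integer solution.

(b) (Hasse and Minkowski; see [12]) It is decidable whether a rational quadratic form has a nontrivial rational zero.

(c) (Gauss; see [9]) Suppose that the quadratic part of a nondegenerate integer conic has positive nonsquare discriminant. If the conic has an integer point, then it has infinitely many.

## 3. Inductive Inference of a Minimal Solution Set

For L ⊆ ℤⁿ, let V(L) be the vector space of rational polynomials of degree at most d that vanish on L. Put D = dim V(∅) = (n+d)!/(n! d!). For finite T, a basis of V(T) is computable.

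**Lemma 3.1.**

(a) If V(T) = V(L), then T and L are contained in the same concepts. Every nonempty L has a nonempty subset T with |T| ≤ D and V(T) = V(L).

(b) EQ(n,d,k) has finite elasticity and satisfies the MEF-condition. Every subset of U has a minimal concept.

*Proof.* (a) We have L ⊆ Z(F₁,…,F_k) if and only if every Fᵢ lies in V(L). To obtain T, add points of L for as long as some point lowers dim V(T).

(b) If a concept contains L but not w, then V(L ∪ {w}) ⊊ V(L). This gives finite elasticity. It also shows that a strict chain of concepts has at most D + 1 members. Since U is a concept, the other assertions follow. ∎

A *selector* is a function that assigns to each nonempty finite T ⊆ U an index of a minimal concept of T.

**Lemma 3.2.** If there is an A′-recursive selector, then some IIM with oracle A minimally infers EQ(n,d,k).

*Proof.* Write the selector as lim_s g(T,s), where g is A-recursive. The machine starts with T = ∅. On reading the s-th fact w, it adds w to T if this lowers dim V(T), and then outputs g(T,s).

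On a presentation of L, the set T changes at most D times, and its final value satisfies V(T) = V(L). Lemma 3.1(a) completes the proof. ∎

**Proposition 3.3.** EQ(n,d,k) is minimally inferable with any high oracle. If inclusion between its concepts is decidable, then no oracle is needed.

*Proof.* The concept Lᵢ is minimal for T if and only if T ⊆ Lᵢ and

∀j [ T ⊆ Lⱼ ⊆ Lᵢ ⇒ Lᵢ ⊆ Lⱼ ].

Inclusion is always decidable in ∅′, so a search for i gives a ∅″-recursive selector. If inclusion is decidable, the selector is ∅′-recursive. Apply Lemma 3.2. ∎

The next proof starts with Kronecker's argument that n + 1 equations define any algebraic set.

**Lemma 3.4.** The integer solution set of any finite system of equations of degree at most d in n unknowns belongs to EQ(n,d,n).

*Proof.* Let E be the rational span of the given polynomials, and let Y ⊆ ℂⁿ be their complex zero set. Choose G₁,…,G_{n+1} ∈ E successively so that

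Yᵢ = {x ∈ ℂⁿ ∖ Y : G₁(x) = … = Gᵢ(x) = 0}

has dimension at most n − i, with Y_{n+1} empty. This is possible because the members of E vanishing on a given component of Yᵢ₋₁ form a proper subspace, and E is not a finite union of proper subspaces.

The map ψ = (G_n : G_{n+1}) from Y_{n−1} to ℙ¹(ℂ) is defined everywhere. On each component of dimension one, it extends to the smooth projective model, which has finitely many points at infinity. A sequence of distinct integer points can accumulate only at those points. Hence the values of ψ at integer points have finitely many accumulation points.

It follows that some (t : 1) with t ∈ ℚ is not such a value. Then G₁,…,G_{n−1} and G_n − tG_{n+1} have no common integer zero outside Y. ∎

**Lemma 3.5.** For integer polynomials f and g of degree at most 2, it is decidable whether Z(f) ⊆ Z(g).

*Proof.* Call a set *explicit* if we can compute a representation of it as a finite union of images of lattices ℤʲ under polynomial maps. Integer solution sets of linear systems are explicit. Whether g vanishes on an explicit set is decided by substitution.

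After a unimodular change of variables, the quadratic part Q of f is a nondegenerate form in x₁,…,x_s for some s ≥ 0.

(I) Suppose that some xⱼ with j > s occurs in f. Then f = bxⱼ + f₁, where b ≠ 0 and f₁ is free of xⱼ. Split the other unknowns into residue classes modulo b. Solving for xⱼ in the classes where b divides f₁ shows that Z(f) is explicit.

In the remaining cases f = Q(x − x⁰) + c, with x⁰ and c rational.

(II) If s = 0 or Q is definite, then x₁,…,x_s are effectively bounded on Z(f). If s = 2 and Q factors over ℚ, then f = 0 can be written as ℓ₁ℓ₂ = b with integer affine forms ℓ₁, ℓ₂. In both cases f = 0 is a finite disjunction of linear systems, so Z(f) is explicit.

(III) Otherwise Q is indefinite, and either s ≥ 3 or its binary discriminant is not a square. For u,v ∈ ℤⁿ, let Δ(u,v) be the discriminant of the binary form Q(Xu + Yv). Call (u,v) *good* if Δ(u,v) is a positive nonsquare.

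A good pair exists. This is clear for s = 2. For s ≥ 3, take orthogonal u, v₁, v₂ such that Q(v₁) and Q(v₂) have the sign opposite to Q(u). Both Δ(u,vᵢ) are positive. If they are squares δ₁² and δ₂², then Δ(u, δ₂v₁ + δ₁v₂) = 2δ₁²δ₂², which is not a square.

Good pairs can be perturbed. Let (u,v) be good, let M = Δ(u,v)², and let z ∈ ℤⁿ. For all large N ≡ 1 (mod M), the number Δ(u, Nv + Mz) is positive and congruent to Δ(u,v) modulo M. Some prime therefore divides it to an odd power, so (u, Nv + Mz) is good. The same holds for the first argument.

*Claim:* If f has an integer zero w with ∇f(w) ≠ 0, then Z(f) ⊆ Z(g) holds if and only if g is a constant multiple of f.

*Proof of the claim.* Assume the inclusion. Translate w to 0, so that f = Q + ℓ with ℓ ≠ 0 linear. By perturbation, choose a good pair (u,v) with ℓ(u) ≠ 0.

Let (u,v′) be any good pair. The conic f(Xu + Yv′) = 0 passes through the origin and has a nonzero rational center. Its quadratic part has no nontrivial rational zero, so the conic is nondegenerate. By Theorem 2.3(c) and Bézout's theorem, g = λf on the plane spanned by u and v′.

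The constant λ is determined on the line through u, and so does not depend on v′. Thus g − λf vanishes on the grid Nv + M{0,1,2}ⁿ for a suitable N, and hence identically. The converse is trivial. □

Let Σ be the set of integer zeros of f at which ∇f = 0. It is empty if c ≠ 0 and is given by linear equations otherwise, so it is explicit. If Σ is empty, Theorem 2.3(a) decides whether a point w as in the claim exists. If Σ is nonempty, then f is an integer translate of Q, and Theorem 2.3(b), applied in x₁,…,x_s, decides the same question. If w exists we use the claim, and otherwise Z(f) = Σ. ∎

**Theorem 3.6.** If k ≥ n, or d = 1, or (d,k) = (2,1), then EQ(n,d,k) is minimally inferable from positive data.

*Proof.* Let k ≥ n. By Lemma 3.4, the common zero set of V(T) is a concept, and it is the least one containing T. An index for it can be found with ∅′, so Lemma 3.2 applies.

In the other two cases inclusion is decidable, by integer linear algebra or by Lemma 3.5. Hence Proposition 3.3 applies. ∎

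## 4. Separations by Quadratic Systems

We first reduce non-inferability to the problem of removing one equation from a system.

**Definition 4.1.** A triple (n,d,k) is *hard* if from e one can compute k + 1 polynomials of degree at most d in n unknowns whose common integer zero set B_e satisfies

B_e ∈ EQ(n,d,k) ⇔ W_e is finite.

**Lemma 4.1.** Let (n,d,k) be hard. Suppose that an IIM with oracle A converges to an index of a minimal concept on every positive presentation of every nonempty set of at most D points. Then A is high.

*Proof.* We decide with A′ whether B_e is a concept. First ask ∅′ whether B_e is empty, in which case it is a concept. Otherwise use ∅′ to find a nonempty T ⊆ B_e with |T| ≤ D such that a basis of V(T) vanishes on B_e. By Lemma 3.1(a), such a T exists, and T and B_e lie in the same concepts.

Feed the machine a periodic presentation of T, and compute its final index i with A′. If B_e is a concept, then it is the only minimal concept of T, so Lᵢ = B_e. If B_e is not a concept, then Lᵢ ≠ B_e. One more question to ∅′ distinguishes the two cases. ∎

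**Lemma 4.2.** If (n,d,k) is hard, n′ > n and d′ ≥ d, then (n′,d′,k) is hard.

*Proof.* By iteration we may assume n′ = n + 1. Take a new unknown v and put π(v) = (v−1)⋯(v−(d′−d)), with π = 1 if d′ = d. Multiply each polynomial defining B_e by π, and let B⁺ be the resulting zero set.

If B_e = Z(F₁,…,F_k), then B⁺ = Z(πF₁,…,πF_k). Conversely, let B⁺ = Z(H₁,…,H_k) with deg Hᵢ ≤ d′. Each Hᵢ vanishes on the hyperplanes where π = 0. Hence Hᵢ = πFᵢ with deg Fᵢ ≤ d. Setting v = 0 in the Fᵢ gives k equations for B_e. ∎

**Lemma 4.3.** Let φ = (φ₀,…,φ_k) be a tuple of polynomials vanishing on B ⊆ ℤⁿ. Suppose that a set X ⊆ ℤⁿ satisfies the following conditions.

(1) Every member of V(B) agrees on X with a rational linear combination of the φᵢ.

(2) For every nonzero ρ ∈ ℤᵏ⁺¹, there is a point of X at which φ is a nonzero multiple of ρ.

Then B ∉ EQ(n,d,k).

*Proof.* By (1), any k members of V(B) agree on X with k linear forms in φ. These forms have a common zero ρ ≠ 0. At the point given by (2), all k polynomials vanish. That point is not in B, because φ is nonzero there. ∎

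**Theorem 4.4.** Let m and r be the constants of Theorem 2.2. For every k ≥ r + 3, the triple (k + m + r + 9, 2, k) is hard.

*Proof.* Given e, apply Theorem 2.2(b) to the r.e. set

S = {(a,c) ∈ ℤ² : a = 0, or W_e has at least |c/a| elements}.

Write ξ = (a, c, x₁,…,x_m, ε₀,…,ε_r), where the εᵢ are new unknowns, and put

P₀ = ε₀² + … + ε_r²,  Pᵢ = εᵢ² + pᵢ(a,c,x) for 1 ≤ i ≤ r.

The common integer zeros of the Pᵢ project onto S. Fix one such zero ξ⁰.

Put j = k − r − 3 and take further unknowns w, z₀,…,z_r, u, y₁,…,yⱼ. Let Φ consist of the k polynomials

qᵢ = Pᵢ(ξ) + wzᵢ (0 ≤ i ≤ r),  ua,  uc,  uy₁,…,uyⱼ.

Each has a quadratic monomial that occurs in no other. So every nontrivial linear combination of them has degree exactly 2.

*Claim A:* V(Z(Φ)) is spanned by Φ.

*Proof of the claim.* In a lexicographic order beginning with ε₀ > … > ε_r, the leading monomial of Pᵢ is εᵢ². Comparing leading monomials gives two facts. A relation ΣℓᵢPᵢ = 0 with affine ℓᵢ(ξ,y) forces all ℓᵢ = 0. A relation H(P₀,…,P_r) = 0 with a quadratic form H forces H = 0.

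Let F ∈ V(Z(Φ)), and write F = F′ + uℓ, where F′ is free of u and ℓ is affine. Taking u = 0 shows that F′ vanishes at every common integer zero of the qᵢ. After subtracting a combination of the qᵢ to remove the terms wzᵢ, we have

F′ = F₀(ξ,y,w) + Σℓᵢ(ξ,y)zᵢ + H(z),

with ℓᵢ affine and H a quadratic form.

For w ≠ 0 and ξ ≡ ξ⁰ (mod w), the numbers zᵢ = −Pᵢ(ξ)/w are integers. Substituting them gives

w²F₀ − wΣℓᵢPᵢ + H(P₀,…,P_r) = 0.

For each w ≠ 0 this holds on a full lattice coset of points (ξ,y), so it is a polynomial identity. The coefficients of w⁰ and w¹ give H = 0 and ℓᵢ = 0. Hence F₀ = 0 as well.

Thus uℓ vanishes on Z(Φ). Modulo a, c and the yᵢ, write ℓ = ℓ′(x,ε,u) + γw + Σδᵢzᵢ. Consider the points with u ≠ 0, a = c = 0, y = 0, w = ±1 and zᵢ = ∓Pᵢ(ξ), where x and ε are arbitrary. They lie in Z(Φ), so at these points

ℓ′ ± (γ − ΣδᵢPᵢ) = 0.

Hence ℓ′ = 0, and leading monomials give γ = 0 and all δᵢ = 0. Therefore ℓ is a linear combination of a, c and the yᵢ. □

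By Claim A, we can enumerate Z(Φ) until we have a finite subset T with dim V(T) = k. Then V(T) is spanned by Φ. Compute positive integers C and K such that

- |Pᵢ(ξ)| ≤ (C−1)‖ξ‖² for every i and every nonzero integer vector ξ, and
- w + K − C‖ξ‖² ≥ 2 at every point of T.

Here ‖·‖ is the Euclidean norm. With six more unknowns v = (v₁,…,v₆), put

q\* = w + K − C‖ξ‖² − ‖v‖²,  B_e = Z(Φ, q\*).

The number of unknowns is m + 2r + j + 12 = k + m + r + 9.

*Claim B:* V(B_e) is spanned by Φ and q\*.

*Proof of the claim.* Let M ≥ 2. The integer solutions of ‖v‖² = M are invariant under permutations and sign changes. By the four-square theorem applied to M − 1, one solution has a zero coordinate and at least two nonzero coordinates.

Consider a polynomial in v of degree at most 2 that vanishes on these solutions. Sign changes show that it has no term vᵢ and no term vᵢvₗ with i ≠ l. Exchanging a zero coordinate with a nonzero one shows that all vᵢ² have the same coefficient. So the polynomial is a multiple of M − ‖v‖².

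Now let F ∈ V(B_e), and subtract a multiple of q\* to remove the term v₁². By the preceding paragraph, F vanishes identically in v over every point of T. Thus, when F is viewed as a polynomial in v, all its coefficients lie in V(T). The coefficients of nonconstant monomials have degree at most 1, so they are zero. Hence F ∈ V(T). □

(I) Suppose that W_e is finite. Choose an integer t with t > |W_e| and t² > K. Replace the two polynomials ua and uc by u(c − ta). The resulting k polynomials vanish on B_e.

Suppose they have a common integer zero outside B_e. At that point c = ta and a ≠ 0, so ‖ξ‖² > K. From q\* = 0 we get

w > (C−1)‖ξ‖² ≥ |Pᵢ(ξ)|.

Since qᵢ = 0, the number w divides Pᵢ(ξ), and so Pᵢ(ξ) = 0 for all i. Thus (a,ta) ∈ S, which contradicts t > |W_e|. Hence B_e is defined by k equations.

(II) Suppose that W_e is infinite, so that S = ℤ². We apply Lemma 4.3 with φ = (Φ,q\*) and X = U. Condition (1) is Claim B.

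For (2), let ρ ≠ 0 be given. Changing its sign if necessary, assume that its entry ρ\* for q\* is at most 0. Set zᵢ, a, c and yᵢ equal to the entries of ρ for qᵢ, ua, uc and uyᵢ, respectively. Extend (a,c) to a common zero ξ of the Pᵢ. Put w = u = λ, where λ = C‖ξ‖² + 1, and choose v with ‖v‖² = K + 1 − λρ\*. At this point φ = λρ. Hence B_e is not defined by k equations. ∎

## 5. Separations by Equations of Higher Degree

To handle a single equation, we place the Diophantine representation in one summand. That summand must be too large to be cancelled whenever it is nonzero. The next lemma achieves this in degree 4.

**Definition 5.1.** An integer polynomial G(a,c,x) is a *gap polynomial* for S ⊆ ℤ² if

(1) (a,c) ∈ S if and only if G(a,c,x) = 0 for some integer vector x, and

(2) at every integer point, either G = 0 or G ≥ max(1, a²).

We call the coordinates of x its *witnesses*.

**Lemma 5.1.** There is a constant m′ such that, from an index of an r.e. set S ⊆ ℤ², one can compute

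(a) a gap polynomial of degree at most 4 with m′ witnesses, and

(b) a gap polynomial of degree at most 2δ + 2 with 11 witnesses.

*Proof.* For (b), take (1 + a²)P², with P from Theorem 2.2(a).

For (a), rename the unknowns a, c, x₁,…,x_m of Theorem 2.2(b) as v₁,…,v_s. Take new unknowns w, w′, v₁′,…,v_s′, and put

- p₀ = w − 2Σvᵢ² and p₀′ = w² − 2Σvᵢvᵢ′,
- η₀ = w′ − w²,
- ηᵢ = vᵢ′ − wvᵢ and θᵢ = vᵢw′ − wvᵢ′, for 1 ≤ i ≤ s.

For 1 ≤ j ≤ r, obtain pⱼ′ from pⱼ by priming one factor in each nonconstant monomial and multiplying the constant term by w.

All these polynomials have degree at most 2, and θᵢ = vᵢη₀ − wηᵢ identically. Wherever η₁ = … = η_s = 0, we also have pⱼ′ = wpⱼ for 0 ≤ j ≤ r.

Let G be the sum of the squares of all pⱼ, pⱼ′, ηᵢ and θᵢ. Every common zero of p₁,…,p_r extends to a zero of G, so (1) holds.

For (2), take an integer point and put H = max |vᵢ|. Since H ≥ |a| and G is a nonnegative integer, it suffices to show that G < H² implies G = 0.

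So let G < H². Then H ≥ 1, and each of the squared polynomials has absolute value at most H − 1. From p₀ we obtain w ≥ 2H² − H + 1 > H². For i ≥ 1,

|wηᵢ| ≤ |vᵢη₀| + |θᵢ| ≤ (H+1)(H−1) < w,

so ηᵢ = 0. For an i with |vᵢ| = H, we now have H|η₀| = |θᵢ| < H. Hence η₀ = 0, and all θᵢ vanish. Finally |wpⱼ| = |pⱼ′| < w, so pⱼ = pⱼ′ = 0 for 0 ≤ j ≤ r. Thus G = 0. ∎

Next we construct the candidates that will be spoiled. Let d ≥ 4 be even, and write ⟨t⟩ = t(t+1). Put

p(y) = (y+1) ∏_{i=1}^{d−3} (y−i),  f_a(y) = p(y)⟨y+a⟩,

q(z) = ∏_{i=0}^{d−3} (z+i),  g_c(z) = q(z)⟨z+c⟩.

For example, when d = 4 we have f_a(y) = (y²−1)(y+a)(y+a+1) and g_c(z) = z(z+1)(z+c)(z+c+1).

Put b = −p(0) = (d−3)!. For all integer arguments,

g_c(z) ≥ 0,  f_a(y) ≥ 0 if y ≠ 0,  f_a(0) = −b⟨a⟩.  (5.1)

By a *pair* we now mean (a,c) ∈ ℤ² with a,c ≥ d. For a pair, both f_a and g_c have d distinct integer roots. So their common zeros (y,z) form a d × d grid.

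**Definition 5.2.** A pair (a,c) *realizes* (σ,τ) ∈ ℤ² if (f_a(y), g_c(z)) = λ(σ,τ) for some integers y, z and λ with λ ≠ 0. For an integer t ≥ 1, the pair is *t-safe* if every integer solution of f_a(y) + t·g_c(z) = 0 lies on its grid.

By (5.1), a pair is t-safe if and only if

t·q(z)⟨z+c⟩ = b⟨a⟩  (5.2)

has no integer solution z. Thus safety is decidable, and a pair is t-safe for all t > b⟨a⟩.

Every pair realizes every (σ,τ) with στ = 0. For (0,0), take a grid point. For (σ,0) with σ ≠ 0, take z = 0 and a large y ≡ 1 (mod σ). For (0,τ) with τ ≠ 0, take y = 1 and a large z ≡ 0 (mod τ).

**Lemma 5.2.** Let σ, τ and t be integers with στ ≠ 0, t ≥ 1 and σ + tτ ≠ 0. Then some t-safe pair realizes (σ,τ).

*Proof.* Put y₀ = 0 if στ < 0, and y₀ = d otherwise. Then στ·p(y₀) > 0. Let α = |τp(y₀)|. Choose a prime z₀ > max(d, α|σ|), and let γ = |σ|q(z₀). The prime z₀ divides αγ exactly once, so αγ is not a square.

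Pell's equation X² − αγY² = 1 has infinitely many positive solutions with X ≡ 1 and Y ≡ 0 (mod 2σ), namely suitable powers of the fundamental solution. For each of them define integers a and c by

2(a + y₀) + 1 = X + γY,  2(c + z₀) + 1 = X + αY.

Since α(X + γY)² − γ(X + αY)² = α − γ, we obtain

α⟨a + y₀⟩ = γ⟨c + z₀⟩.  (5.3)

Both a and c tend to infinity, so we have infinitely many pairs. Equation (5.3) says that τf_a(y₀) = σg_c(z₀). Moreover σ divides a + y₀, and hence divides f_a(y₀), which is nonzero. Thus all these pairs realize (σ,τ).

Suppose that none of them is t-safe. Then (5.2) has a solution z for each pair. Its right side is positive and is O(c²), by (5.3).

For large c we may assume z ≥ −(c+1)/2. If d = 4, this is because the left side of (5.2) is invariant under z ↦ −1−c−z. If d ≥ 6, a smaller z would make q(z) of order at least c⁴, while ⟨z+c⟩ ≥ 1.

It follows that ⟨z+c⟩ ≥ (c²−1)/4, so q(z) is bounded. Therefore a single value z = z₁ solves (5.2) for infinitely many of our pairs.

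Regard (5.3), and (5.2) with z = z₁, as conics in (a,c). The first is nondegenerate because α ≠ γ. They have infinitely many common points, so their equations are proportional. Comparing the coefficients of a² and a gives y₀ = 0, and hence στ < 0. Comparing those of c² and c gives z₁ = z₀. Finally α/γ = b/(t·q(z₀)), which means |σ| = t|τ|. Thus σ + tτ = 0, a contradiction. ∎

**Lemma 5.3.** From e and an even d ≥ 4, one can compute an index of an r.e. set S of pairs with the following properties.

(a) If W_e is finite, then there is a t ≥ 1 such that every pair in S is t-safe.

(b) If W_e is infinite, then every (σ,τ) ∈ ℤ² is realized by a pair in S.

*Proof.* Let (σ_s,τ_s), for s ≥ 1, be an effective list in which every integer vector with two nonzero entries occurs infinitely often. We enumerate S and define numbers t_s in stages.

*Stage 0:* Put (d,d) into S, and let t₀ = b⟨d⟩ + 1.

*Stage s (≥ 1):* If a new element enters W_e at step s, choose t_s larger than t_{s−1} and larger than b⟨a⟩ for every pair (a,c) enumerated so far. Otherwise let t_s = t_{s−1}. If σ_s + t_sτ_s ≠ 0, search for a t_s-safe pair realizing (σ_s,τ_s), and put it into S.

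Each search terminates by Lemma 5.2. After stage s, all enumerated pairs are t_s-safe.

If W_e is finite, then t_s is eventually constant, which gives (a). If W_e is infinite, then t_s tends to infinity, so every listed vector is eventually realized. The vectors with a zero entry are realized by (d,d). This gives (b). ∎

**Theorem 5.4.** Let d₀ = max(4, 2δ + 2). For every k ≥ 1, the triples (k + m′ + 4, 4, k) and (k + 15, d₀, k) are hard.

*Proof.* Let d = 4 or d = d₀, respectively. Given e, take S from Lemma 5.3. Let G(a,c,x) be its gap polynomial from the corresponding part of Lemma 5.1, so that deg G ≤ d.

Our unknowns are a, c, the witnesses x, and y, z, u, w₁,…,w_{k−1}. Their number is as stated. Regard f = f_a(y) and g = g_c(z) as polynomials in these unknowns; both have degree d. Put h(u) = (u−1)⋯(u−d+1) and

B_e = Z(f, g + G, hw₁, …, hw_{k−1}).

Since g and G are nonnegative at integer points, g + G = 0 means g = G = 0.

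(I) Suppose that W_e is finite. Take t from Lemma 5.3(a), and put

F = f + tg + (2b+1)G.

At an integer point where G ≠ 0, (5.1) and the gap property give f ≥ −2ba² ≥ −2bG. Hence F > 0 there. At an integer point where G = 0, the pair (a,c) is t-safe, so F = 0 if and only if f = g = 0. Therefore

B_e = Z(F, hw₁, …, hw_{k−1}),

which uses k equations.

(II) Suppose that W_e is infinite. We apply Lemma 4.3 with X = Z(G) and φ = (f, g, hw₁, …, hw_{k−1}).

For condition (1), let F ∈ V(B_e). Subtract a linear combination of the entries of φ so that the monomials yᵈ, zᵈ and uᵈ⁻¹wⱼ do not occur in F.

*Claim:* F vanishes on X.

*Proof of the claim.* Fix an integer zero (a,c,x) of G, and let F₀(y,z,u,w) be the corresponding specialization of F. The removed monomials have the top degree d, so they do not occur in F₀ either. In particular, F₀ has degree less than d in each of y and z.

Let (u,w) be an integer point with h(u)wⱼ = 0 for all j. Then F₀(·,·,u,w) vanishes on the d × d grid of (a,c), and hence identically.

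Taking u = 1,…,d−1 with w arbitrary, we find that F₀ = h(u)ℓ for an affine ℓ. Taking w = 0 with u arbitrary, we find that ℓ = Σγⱼwⱼ. But γⱼ is the coefficient of uᵈ⁻¹wⱼ in F₀, which is zero. Thus F₀ = 0. □

For condition (2), let ρ = (σ, τ, ρ₁,…,ρ_{k−1}) be nonzero. After scaling, assume that h(0) divides every ρⱼ. By Lemma 5.3(b), there are (a,c) ∈ S and integers y, z and λ ≠ 0 with (f,g) = λ(σ,τ). Choose x with G(a,c,x) = 0, and put u = 0 and wⱼ = λρⱼ/h(0). This point lies in X and satisfies φ = λρ.

By Lemma 4.3, B_e is not defined by k equations of degree at most d. ∎

We can now state the main theorem.

**Theorem 5.5.** There is a constant κ with the following property. Suppose that

(i) d ≥ 2 and κ ≤ k ≤ n − κ, or

(ii) d ≥ 4 and 1 ≤ k ≤ n − κ, or

(iii) d ≥ κ and 1 ≤ k ≤ n − 16.

Then EQ(n,d,k) is inferable in the limit from positive data, but is not minimally inferable from positive data. An IIM with oracle A can minimally infer it if and only if A is high. The lower bounds hold even if the targets are restricted to sets of at most (n+d)!/(n! d!) points.

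*Proof.* Let κ = max(m + r + 10, m′ + 5, d₀). By Theorems 4.4 and 5.4 and Lemma 4.2, the triple (n,d,k) is hard in all three cases.

Inferability in the limit follows from Lemma 3.1(b) and Theorem 2.1. A high oracle suffices by Proposition 3.3. By Lemma 4.1 it is necessary, even for the stated finite targets. The empty oracle is not high. ∎

**Corollary 5.6.** Let (n,d,k) satisfy (i), (ii) or (iii).

(a) It is Σ⁰₂-complete to decide whether k + 1 given equations of degree at most d in n unknowns have the same integer solutions as some k such equations.

(b) There is no ∅′-recursive function β such that every nonempty T ⊆ ℤⁿ with |T| ≤ D has a minimal concept defined by integer coefficients of absolute value at most β(T).

*Proof.* (a) The property says that there is a k-tuple whose zero set agrees with the given one at every integer point. So it is Σ⁰₂. Completeness follows because (n,d,k) is hard.

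(b) Suppose that β exists. Given e with B_e nonempty, find T with ∅′ as in the proof of Lemma 4.1. Then B_e is a concept if and only if it is defined by one of the finitely many systems with coefficients bounded by β(T). The oracle ∅′ could therefore decide whether W_e is finite, which is impossible. ∎

## 6. Concluding Remarks

The classes EQ(n,d,k) contain the universal set, have finite elasticity, and satisfy the MEF-condition. In the ranges of Theorem 5.5, the only hypothesis of Mukouchi's theorem that they lack is the MFF-condition. Without it, minimal inference fails for ordinary polynomial laws, on finite data.

For d ≥ 4, the range k ≤ n − κ cannot be extended to k = n, by Theorem 3.6. For one equation, the degree 4 cannot be lowered to 2. We have not estimated κ. If the nine-unknown representation in Sun's recent preprint [17] is used in Theorem 2.2(a), the same proof replaces 16 by 14 in case (iii).

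The cases left undecided have either n − κ < k < n, or d ∈ {2,3} and k < κ. The most interesting is that of one cubic equation. By Proposition 3.3, a negative answer there would imply that the integer solvability of "f = 0 and g ≠ 0" is undecidable for cubics f and g. To our knowledge this is open, as is the decidability of a single cubic equation (cf. Grechuk and Ratcliffe [5]).
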